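# Optimal Boosting of Conditional Probability Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional probability estimator assigns to each instance a distribution over $k$ labels. Gutfreund, Kontorovich, Levy and Rosen-Zvi showed how to turn a base learner with average loss $\eta-\gamma$ into one whose loss exceeds $\eta$ on an exponentially small fraction of the sample. For small $\gamma$, their exponent is about $\gamma^2/(2\eta(1-\eta))$ per round. We give an efficient adaptive algorithm for which this fraction is at most $(1-\theta^2)^{T/2}$ after $T$ rounds, where $\theta=\gamma/\eta$, for every norm and every $k$. For $\eta<1/2$, this multiplies their exponent by at least $1/(2\eta)$. When $\theta$ and $T$ are known, a second algorithm gains a further factor of order $\sqrt{1+\theta^2T}$. For total variation, $\eta<1/2$ and $\theta\le1/2$, we prove a lower bound that matches it up to a universal constant and holds for every rule of combining the base predictions. We also prove a generalization bound with a fast rate, which for finite base classes is independent of $k$.

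## Introduction

In conditional probability estimation, each instance $x$ carries a distribution $p^x$ over a finite label set, and the learner must predict the whole distribution. We work in the model of Gutfreund et al. (2014). The training examples are pairs $(X,p^X)$, and the loss of a hypothesis $h$ at $x$ is $\|h(x)-p^x\|$. A base learner returns, for any weighting of the sample, a hypothesis of weighted average loss at most $\eta$. A booster must make the loss at most $\eta$ at almost every point.

Their algorithm `Adacond` does this for any norm in which the simplex has diameter at most 1. If the base hypothesis of round $t$ has average loss $\epsilon_t=\eta-\gamma_t$, their main theorem can be written as

$$\Pr_S\big[\|h(X)-p^X\|>\eta\big]\le\exp\Big(-\sum_{t=1}^T\mathrm{kl}(\eta\,\|\,\epsilon_t)\Big),\tag{1}$$

where $\mathrm{kl}$ is the binary relative entropy. This guarantee deteriorates as the required accuracy increases. For example, going from average loss $0.9\eta$ to loss at most $\eta$ on all but a $\delta$ fraction of the sample takes order $\eta^{-1}\log(1/\delta)$ rounds.

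The factor $1/\eta$ is unavoidable for a fixed convex combination, because an $\eta$ fraction of grossly wrong predictions can spoil an average. A median resists such predictions, but it enlarges the tolerance by at least a constant factor. We show that neither price is necessary.

**Main results** Call $\theta_t=\gamma_t/\eta$ the *relative edge*. Our algorithm `Relcond` (Figure 1) has the same inputs as `Adacond` and replaces the right-hand side of (1) by
$$\prod_{t=1}^T\sqrt{1-\theta_t^2}$$
(Theorem 1). For $\eta\le1/2$, this is at most the bound (1) raised to the power $1/(2\eta)$. The output is a convex combination of the base predictions, with coefficients computed from their pairwise distances at the given instance.

If $T$ and a lower bound $\theta$ on the relative edges are known, the training error can be made
$$O\left(\frac{(1-\theta^2)^{T/2}}{\sqrt{1+\theta^2T}}\right)$$
(Theorem 4). In total variation, for all $k\ge2$, $\eta<1/2$, $\theta\le1/2$ and $T$, this is optimal up to a universal constant among all boosters that combine base predictions (Theorem 7). It determines the optimal number of rounds, including the leading constant and the second-order term (Corollary 8). Theorem 9 transfers the guarantee of `Relcond` to unseen instances.

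We claim no improvement for $\eta\ge1/2$. At $\eta=1/2$ Theorem 1 coincides with (1), and above $1/2$ the bound (1) is the stronger of the two.

**Related work** The product $\prod_t\sqrt{1-\theta_t^2}$ is the training error bound of AdaBoost for binary classifiers with errors $(1-\theta_t)/2$ (Freund and Schapire 1997). The rate of Theorem 4 is that of boost-by-majority (Freund 1995). Our results say that, at small tolerances, boosting vectors in an arbitrary norm is as hard as boosting bits and no harder.

Kégl (2003) boosts scalar regressors by a weighted median; see also Hanneke, Kontorovich and Sadigurschi (2019). The closest recent work is that of Qian and Ge (2026), who extend median boosting to vectors and conditional distributions. They require a weighted majority of the predictions to lie within some radius of the target, and their guarantee holds at an enlarged radius. Their enlargement factor for total variation is $2(k-1)$. Dimension-free constant factors are available from the medians of Minsker (2015) and Hsu and Sabato (2016). However, an average loss of $\epsilon$ guarantees a majority with a positive edge only at radii above $2\epsilon$. These methods therefore give no guarantee for $\eta\le2\epsilon$, which is the range $\theta\le1/2$.

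Several of our ingredients are classical. Linear weight updates appear in Nock and Nielsen (2007) and in Cesa-Bianchi, Mansour and Stoltz (2007). Our first aggregation rule uses the location estimator of Huber (1964), and our second is a metric version of the vote cancellation of Boyer and Moore (1991). Comparison with a quadratic, as in Lemma 2, goes back at least to Bennett (1962). Lemma 6 is a pathwise relative of martingale small-ball estimates such as that of Lee, Peres and Smart (2016). The oracle in our lower bound adapts the adversary of Freund (1995), and the generalization proof uses the sampling argument of Schapire et al. (1998). The main new step is in Lemmas 3 and 5, which show that the binary potential controls the error of a vector aggregate with no loss in the tolerance.

## Preliminaries

Let $\Delta\subset\mathbb R^k$ be the probability simplex and let $x\mapsto p^x$ be a map from the instance space $\mathcal X$ to $\Delta$. The sample is $S=(X_i,p^{X_i})_{i=1}^n$, and $\Pr_S$ and $\mathbf E_S$ refer to its empirical distribution. Hypotheses are maps $\mathcal X\to\Delta$. The norm $\|\cdot\|$ is arbitrary unless we specify total variation, $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$. Logarithms are natural, and $C$ denotes a universal constant that may change from line to line.

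An *$\epsilon$-base learner* is an oracle that answers each distribution $\mathbf w$ on $S$ with a hypothesis $c$ satisfying $\sum_iw_i\|c(X_i)-p^{X_i}\|\le\epsilon$.

Fix the tolerance $\eta>0$. For the hypothesis $c_t$ of round $t$, put
$$\ell_t(x)=\frac{\|c_t(x)-p^x\|}{\eta},\qquad u_t(x)=\min\{\ell_t(x),3\}-1\in[-1,2].$$
For $0\le\theta<1$, define
$$f_\theta(u)=\log\frac{1+\theta u}{\sqrt{1-\theta^2}},\qquad a_\theta=f_\theta(1)=-f_\theta(-1)=\frac12\log\frac{1+\theta}{1-\theta}.$$
Finally, let $\mathrm{clip}(y)=\max\{-1,\min\{y,1\}\}$.

## The boosting algorithm

`Relcond` is shown in Figure 1. At prediction time it first computes an estimate $r_t$ of each unknown loss $\ell_t(x)$, using only the distances between base predictions. It then discounts the predictions whose estimated loss is large.

---

**Input:** a sample $S$, an $\eta$-base learner, and a number of rounds $T$.

**Initialize:** $w_i^1=1/n$ for all $i$.

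**For** $t=1,\dots,T$:

1. Call the base learner with weights proportional to $w^t$, and receive $c_t$.
2. Let $\epsilon_t$ be the weighted average loss of $c_t$. If $\epsilon_t=0$, stop and output $c_t$.
3. Set $\theta_t=1-\epsilon_t/\eta$.
4. Set $w_i^{t+1}=w_i^t\,(1+\theta_tu_t(X_i))$.

**Output:** the hypothesis $h$ computed as follows. Given $x$, for each $t$ let $r_t$ be the least $r\ge0$ satisfying
$$\sum_{j=1}^Ta_{\theta_j}\,\mathrm{clip}\left(\frac{\|c_t(x)-c_j(x)\|}{\eta}-r\right)=0.\tag{2}$$
Set
$$\alpha_t=\begin{cases}a_{\theta_t},&r_t\le1,\\ f_{\theta_t}(r_t)/r_t,&1<r_t<2,\\0,&r_t\ge2,\end{cases}\qquad h(x)=\frac{\sum_t\alpha_tc_t(x)}{\sum_t\alpha_t}.$$
If every $\alpha_t$ vanishes, set $h(x)=c_1(x)$.

*Figure 1: The algorithm* `Relcond`.

---

The left side of (2) is continuous, piecewise linear and nonincreasing in $r$. It is nonnegative at $0$ and nonpositive for large $r$. Hence $r_t$ exists and can be found by sorting the breakpoints. A prediction takes $O(T^2)$ norm evaluations, $O(T^2\log T)$ scalar operations and one weighted average.

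### Bounding `Relcond`'s training error

**Theorem 1.** *For every norm, every $k$ and every $\eta$-base learner, the output of `Relcond` satisfies*
$$\Pr_S\big[\|h(X)-p^X\|>\eta\big]\le\prod_{t=1}^T\sqrt{1-\frac{\gamma_t^2}{\eta^2}}\le\exp\Big(-\frac1{2\eta^2}\sum_{t=1}^T\gamma_t^2\Big),$$
*where $\gamma_t=\eta-\epsilon_t$. If the algorithm stops in step 2, its training error is zero.*

To compare this with (1), note that
$$-\tfrac12\log(1-\theta_t^2)=\mathrm{kl}\Big(\frac12\,\Big\|\,\frac{\epsilon_t}{2\eta}\Big).$$
For $\eta\le1/2$, joint convexity of $\mathrm{kl}$ and $\mathrm{kl}(0\|0)=0$ give
$$\mathrm{kl}(\eta\,\|\,\epsilon_t)\le2\eta\cdot\mathrm{kl}\Big(\frac12\,\Big\|\,\frac{\epsilon_t}{2\eta}\Big).$$
So the exponent of every round improves by a factor of at least $1/(2\eta)$. As $\gamma_t\to0$, the factor tends to $(1-\eta)/\eta$.

The proof uses only a few properties of $f_\theta$. Call $g\in C^3[-1,2]$ *admissible* if
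$$g'\ge0,\qquad g''\le0,\qquad g'''\ge0,\qquad g(-1)=-g(1).$$
Every $f_\theta$ is admissible, and every admissible $g$ has $g(1)\ge0$.

**Lemma 2.** *Let $g$ be admissible.*

*(a) For $u\in[-1,2]$, we have $g(u)\ge g(1)\min\{u,1\}$.*

*(b) For $\rho\in[1,2]$ and $u\in[\rho-2,\rho]$, we have $g(u)\ge u\,g(\rho)/\rho$.*

*Proof.* Part (a) follows from concavity on $[-1,1]$ and monotonicity on $[1,2]$.

For (b), put $B=(g(1)-g'(1))/2$. The chord of $g$ over $[-1,1]$ has slope $g(1)$, so $B\ge0$ by concavity. The quadratic $Q(u)=g(1)u+B(1-u^2)$ agrees with $g$ at $\pm1$ and has $Q'(1)=g'(1)$. By the Hermite remainder formula, for each $u\in[-1,2]$ there is a $\zeta\in[-1,2]$ with
$$g(u)-Q(u)=\frac{g'''(\zeta)}6(u+1)(u-1)^2\ge0.$$
Consequently,
$$\rho\,g(\rho-2)+(2-\rho)g(\rho)\ge\rho\,Q(\rho-2)+(2-\rho)Q(\rho)=2B(\rho-1)^2\ge0.$$
This is (b) at $u=\rho-2$. At $u=\rho$ there is equality, and concavity gives the rest of the interval. □

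Define the potential $\Phi(x)=\sum_tf_{\theta_t}(u_t(x))$.

**Lemma 3.** *For every $x\in\mathcal X$, if $\Phi(x)<0$ then the output of `Relcond` satisfies $\|h(x)-p^x\|<\eta$.*

*Proof.* We suppress $x$. Since $\mathrm{clip}(\ell_j-1)=\min\{u_j,1\}$, Lemma 2(a) gives
$$\sum_ja_{\theta_j}\,\mathrm{clip}(\ell_j-1)\le\Phi<0.\tag{3}$$
Put $d_{tj}=\|c_t-c_j\|/\eta$. The triangle inequality gives $|d_{tj}-\ell_t|\le\ell_j$.

If $r\ge\ell_t+1$, then $d_{tj}-r\le\ell_j-1$ for all $j$, so the left side of (2) is negative by (3). If $r\le\ell_t-1$, then $d_{tj}-r\ge1-\ell_j$ for all $j$, so the left side of (2) is positive, since clip is odd. Therefore
$$|r_t-\ell_t|<1\qquad\text{for every }t.$$

We claim that $\alpha_t(\ell_t-1)\le f_{\theta_t}(u_t)$ for every $t$.

- If $r_t<2$, let $\rho=\max\{r_t,1\}$. Then $\ell_t<3$ and $u_t=\ell_t-1\in[\rho-2,\rho]$. Since $\alpha_t=f_{\theta_t}(\rho)/\rho$, the claim is Lemma 2(b).
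- If $r_t\ge2$, then $\alpha_t=0$ and $u_t>0$, so the claim follows from Lemma 2(a).

Summing gives $\sum_t\alpha_t(\ell_t-1)<0$. In particular, the nonnegative numbers $\alpha_t$ are not all zero. Convexity of the norm now yields
$$\|h-p^x\|\le\eta\,\frac{\sum_t\alpha_t\ell_t}{\sum_t\alpha_t}<\eta.\qquad\square$$

*Proof of Theorem 1.* The weights stay positive, so a hypothesis with $\epsilon_t=0$ is exact on $S$. Suppose that the algorithm does not stop in step 2.

Since $u_t\le\ell_t-1$, the weighted average of $u_t$ in round $t$ is at most $-\theta_t$. Thus
$$\sum_iw_i^{t+1}\le(1-\theta_t^2)\sum_iw_i^t.$$
On the other hand, $w_i^{T+1}=\frac1ne^{\Phi(X_i)}\prod_t\sqrt{1-\theta_t^2}$. Together these give
$$\mathbf E_S\,e^{\Phi(X)}\le\prod_{t=1}^T\sqrt{1-\theta_t^2}.\tag{4}$$
By Lemma 3, $e^\Phi\ge1$ wherever the loss of $h$ exceeds $\eta$. Markov's inequality completes the proof. □

**Remark:** Lemma 3 and (4) remain valid if step 3 chooses any $\theta_t\in[0,1)$ with $\theta_t\le1-\epsilon_t/\eta$. The early stop in step 2 is then unnecessary.

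### A sharper bound for a known edge

**Theorem 4.** *Let $0<\theta<1$. There is an efficient algorithm that, given $\eta$, $\theta$, $T$ and a $(1-\theta)\eta$-base learner, makes $T$ calls and outputs a hypothesis satisfying*
$$\Pr_S\big[\|h(X)-p^X\|>\eta\big]\le C\,\frac{(1-\theta^2)^{T/2}}{\sqrt{1+\theta^2T}}.$$
*The constant is independent of the norm and of $k,n,\eta,\theta,T$.*

The algorithm predicts by the following *cancellation rule*. Start with the list $c_1(x),\dots,c_T(x)$. While two entries are more than $2\eta$ apart, delete both, taking pairs in a fixed order. Let $h(x)$ be the mean of the surviving entries, or $c_1(x)$ if none survive.

This rule has the advantage of being controlled by all admissible functions at once.

**Lemma 5.** *If $h$ is given by the cancellation rule and $\|h(x)-p^x\|>\eta$, then $\sum_tg(u_t(x))\ge0$ for every admissible $g$.*

*Proof.* A deleted pair $j,t$ has $\ell_j+\ell_t>2$, and hence $\min\{\ell_j,2\}+\min\{\ell_t,2\}\ge2$. Lemma 2(a) gives $g(u_j)+g(u_t)\ge0$.

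It remains to consider the set $U$ of survivors, which we may assume is nonempty. Convexity of the norm gives $\sum_{t\in U}(\ell_t-1)>0$. Let $\rho=1+\min_{t\in U}\ell_t$.

If $\rho\ge2$, every survivor has $u_t\ge0$, so $g(u_t)\ge0$. Otherwise $\rho\in[1,2)$. The survivors are pairwise within $2\eta$, so $\ell_t\in[\rho-1,\rho+1]$ and $u_t=\ell_t-1$ for $t\in U$. By Lemma 2(b),
$$\sum_{t\in U}g(u_t)\ge\frac{g(\rho)}\rho\sum_{t\in U}u_t\ge0.\qquad\square$$

The extra square root comes from the next lemma. Informally, a gambler can multiply his capital by order $\sqrt\tau$ by betting that a walk will end near zero with quadratic variation near $\tau$.

**Lemma 6.** *Given $\tau\ge0$, there is an explicit rule that chooses $b_t\in[-\frac1{12},\frac1{12}]$ from $\xi_1,\dots,\xi_{t-1}$ such that, for all $\xi_1,\dots,\xi_T\in[-1,1]$,*
$$\sum_{t=1}^T\log(1-b_t\xi_t)\ge\frac12\log(1+\tau)-\frac1{12}\Big|\sum_t\xi_t\Big|-\frac1{144}\Big|\sum_t\xi_t^2-\tau\Big|-C.$$

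*Proof.* Put $M_t=\sum_{j\le t}\xi_j$, $V_t=\sum_{j\le t}\xi_j^2$ and $s_t=1+\max\{\tau-V_t,0\}$. Let
$$\psi(b)=\frac{b^2}2+2|b|^3,\qquad P_t=\max_{|b|\le1/12}\{bM_t-s_t\psi(b)\}.$$
Choose $b_t$ to be the maximizer defining $P_{t-1}$. It is found by solving a quadratic equation and clipping.

Set $\Gamma_t=\log(1-b_t\xi_t)+P_t-P_{t-1}$. Since $P_0=0$ and $P_T\le|M_T|/12$, it suffices to prove
$$\sum_t\Gamma_t\ge\frac12\log(1+\tau)-\frac{|V_T-\tau|}{144}-C.\tag{5}$$

Fix a round and write $b=b_t$, $\xi=\xi_t$, $s=s_{t-1}$. The inequality $\log(1-y)\ge-y-y^2/2-|y|^3$, valid for $|y|\le1/2$, gives
$$\log(1-b\xi)\ge-b\xi-\xi^2\psi(b)+\xi^2|b|^3.\tag{6}$$
Using $b$ as a candidate in the definition of $P_t$ gives
$$P_t-P_{t-1}\ge b\xi+(s-s_t)\psi(b).\tag{7}$$

Suppose that $V_t\le\tau$, so that $s_t=s-\xi^2\ge1$. We claim that
$$\Gamma_t\ge\xi^2\Big(\frac1{2s}+|b|^3-\frac{8|b|}s-\frac6{s^2}\Big).\tag{8}$$
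If $|b|+1/s\ge1/12$, then $\frac1{2s}\le\frac{6|b|}s+\frac6{s^2}$, and (8) follows by adding (6) and (7).

Otherwise $b$ is an interior maximizer, so $M_{t-1}=s\psi'(b)$. Moreover, $b'=b+\xi/s$ is a feasible candidate for $P_t$. It gives
$$P_t-P_{t-1}\ge b\xi+\frac{\xi^2}s-s\big[\psi(b')-\psi(b)-\psi'(b)(b'-b)\big]+\xi^2\psi(b').$$
Since $\psi''(y)=1+12|y|$, the bracket is at most $\frac{\xi^2}{2s^2}(1+12|b|+12/s)$. By convexity and $|\psi'(b)|\le2|b|$, we also have $\psi(b')\ge\psi(b)-2|b|/s$. Adding (6) proves (8).

Next, $|b|^3-8|b|/s\ge-(8/s)^{3/2}$. Since $s_t\ge s/2$, we also have
$$\frac12\log\frac s{s_t}\le\frac{\xi^2}{2s_t}\le\frac{\xi^2}{2s}+\frac{\xi^2}{s^2}.$$
Hence (8) implies
$$\Gamma_t\ge\frac12\log\frac s{s_t}-30\,\xi^2s^{-3/2}\ge\frac12\log\frac s{s_t}-30\int_{s_t}^sy^{-3/2}\,dy.$$
Let $t^*\in\{0,\dots,T\}$ be the last index with $V_{t^*}\le\tau$. Summing gives
$$\sum_{t\le t^*}\Gamma_t\ge\frac12\log\frac{1+\tau}{s_{t^*}}-60.$$

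If $t^*=T$, then $s_{t^*}=1+|V_T-\tau|$, and (5) follows from $\frac12\log(1+y)\le y/144+C$.

If $t^*<T$, then $V_{t^*}>\tau-1$ and $s_{t^*}<2$. In each later round, (6) and (7) give $\Gamma_t\ge-b_t^2\xi_t^2\ge-\xi_t^2/144$. These rounds contribute at least $-(V_T-\tau+1)/144$, and (5) follows again. □

*Proof of Theorem 4.* Let $\tau=\theta^2T$ and $f=f_\theta$. On $[-1,2]$, define
$$v(u)=\frac{1-\theta^2}{1+\theta u}\in(0,2),\qquad\xi(u)=1-v(u)=\frac{\theta(u+\theta)}{1+\theta u}\in(-1,1).$$
For each example $i$, apply the rule of Lemma 6 to the sequence $\xi(u_t(X_i))$. This yields numbers $b_{i,t}$, each available before round $t$.

Start with $W_i^0=1$. In round $t$, call the base learner with weights proportional to $W_i^{t-1}(1-b_{i,t})$. Then, writing $u=u_t(X_i)$ and $b=b_{i,t}$, update by
$$\frac{W_i^t}{W_i^{t-1}}=1+\frac{\theta(1-b)(u+\theta)}{1-\theta^2}=\frac{e^{f(u)}\,(1-b\,\xi(u))}{\sqrt{1-\theta^2}}.\tag{9}$$
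Output the hypothesis given by the cancellation rule.

The last expression in (9) shows that the $W_i^t$ are positive. The weighted average of $u_t+\theta$ is at most zero, so the middle expression shows that $\sum_iW_i^t$ never increases. Thus $\frac1n\sum_iW_i^T\le1$.

We next check that the four functions
$$f\pm\frac\xi6,\qquad f\pm\frac{\xi^2-\theta^2}{36}$$
are admissible. The endpoint condition holds because $\xi(\pm1)=\pm\theta$. For $j=1,2,3$, differentiation gives
$$f^{(j)}=(-1)^{j-1}(j-1)!\Big(\frac\theta{1+\theta u}\Big)^j,\qquad\xi^{(j)}=jv\,f^{(j)},\qquad(\xi^2)^{(j)}=jv\big(2-(j+1)v\big)f^{(j)}.$$
Since $0<v<2$, we get $|\xi^{(j)}|\le6|f^{(j)}|$ and $|(\xi^2)^{(j)}|\le36|f^{(j)}|$. So the first three derivatives of each function have the required signs.

Suppose that the loss of $h$ at $X_i$ exceeds $\eta$. Write $u_t=u_t(X_i)$ and $\Phi=\sum_tf(u_t)$. Lemma 5, applied to these four functions, gives
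$$\Big|\sum_t\xi(u_t)\Big|\le6\Phi,\qquad\Big|\sum_t\xi(u_t)^2-\tau\Big|\le36\Phi.$$
In particular, $\Phi\ge0$. By (9) and Lemma 6,
$$\log W_i^T\ge-\frac T2\log(1-\theta^2)+\Phi+\frac12\log(1+\tau)-\frac\Phi2-\frac\Phi4-C.$$
Every such example therefore has $W_i^T\ge e^{-C}(1-\theta^2)^{-T/2}\sqrt{1+\tau}$. Since the $W_i^T$ average to at most 1, the theorem follows. □

### Lower bounds

A lookup table has zero training error, so a lower bound must require the output to be built from the base predictions. A *$T$-round booster* chooses $T$ weightings adaptively, receives $c_1,\dots,c_T$, and outputs
$$h(x)=G(c_1(x),\dots,c_T(x)).$$
The function $G$ is arbitrary. It may depend on the labeled sample, the entire run and any internal randomness. `Adacond`, median boosting and both of our algorithms have this form.

**Theorem 7.** *Let the norm be total variation, and let $k\ge2$, $0<\eta<1/2$, $0<\theta<1$, $\epsilon=(1-\theta)\eta$ and $T\ge1$.*

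*(i) Suppose that $\theta\le1/2$ or that $T$ is even. There are a sample and an $\epsilon$-base learner against which every $T$-round booster has*
$$\Pr_S\big[\|h(X)-p^X\|>\eta\big]\ge\frac1C\cdot\frac{(1-\theta^2)^{T/2}}{\sqrt{1+\theta^2T}}.$$

*(ii) There are a sample and an $\epsilon$-base learner against which every booster that outputs a convex combination $\sum_t\alpha_tc_t$, with coefficients independent of $x$, has*
$$\Pr_S\big[\|h(X)-p^X\|>\eta\big]\ge\frac{c_{\eta,\epsilon}}{T^2}\,e^{-T\,\mathrm{kl}(\eta\|\epsilon)},$$
*where $c_{\eta,\epsilon}>0$ depends only on $\eta$ and $\epsilon$.*

Part (i) shows that the exponent of Theorem 1 is optimal for every constant relative edge, and that Theorem 4 is tight in the stated range. Part (ii) shows that the exponent in (1) cannot be improved by a better reweighting scheme alone.

*Proof.* Take a rational $q\in(0,1)$ and $p_0,p_1\in\Delta$ with $q\|p_0-p_1\|\le\epsilon$. The sample consists of distinct points with targets in $\{p_0,p_1\}$. The number of points with each target is a multiple of the $T$-th power of the denominator of $q$.

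In round $t$, the oracle groups the points by their target and their values under $c_1,\dots,c_{t-1}$. In each group, it predicts the wrong member of $\{p_0,p_1\}$ on the $q$ fraction of points of least weight, and the correct member elsewhere. The wrong predictions have total weight at most $q$, so the weighted loss is at most $\epsilon$. Whatever the booster does, under $\Pr_S$ the $T$ error indicators are independent Bernoulli($q$) variables, conditionally on the target.

(i) Give each target to half of the points. Take $q=(1-\theta')/2$ with $\theta'$ rational and slightly larger than $\theta$, and choose $\|p_0-p_1\|=\epsilon/q\in(2\eta,1)$.

Encode a sequence of predictions by $\sigma\in\{\pm1\}^T$. Its conditional probabilities under the two targets are
$$\prod_t\frac{1\pm\theta'\sigma_t}2=2^{-T}(1-\theta'^2)^{T/2}\exp\Big(\pm a_{\theta'}\sum_t\sigma_t\Big).$$
No value of $G$ is within $\eta$ of both targets. Hence the training error is at least
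$$\tfrac12(1-\theta'^2)^{T/2}\,\mathbf E\,e^{-a_{\theta'}|R|},$$
where $R$ is a sum of $T$ independent uniform signs. By continuity in $\theta'$, it suffices to show that $\mathbf E\,e^{-a_\theta|R|}\ge1/(C\sqrt{1+\theta^2T})$.

By Stirling's formula, $\Pr[R=j]\ge1/(C\sqrt T)$ whenever $|j|\le\sqrt T$ and $j\equiv T\pmod2$. If $\theta\le1/2$, then $a_\theta\le2\theta$. Put $m=\min\{\sqrt T,1/\theta\}\ge1$. At least $m/2$ integers of the right parity have $|j|\le m$, and each satisfies $e^{-a_\theta|j|}\ge e^{-2}$. Summing over them gives the required bound. If $\theta>1/2$ and $T$ is even, the term $j=0$ suffices.

(ii) Let $p_0,p_1$ be distinct vertices of $\Delta$, let every target be $p_0$, and take $q\le\epsilon$ close to $\epsilon$. At a point with error indicators $e_1,\dots,e_T$, the loss of $h$ is $\sum_t\alpha_te_t$.

Put $j=\lfloor\eta T\rfloor+1$. For a pattern with $j$ errors, the average loss over its $T$ cyclic shifts is $j/T>\eta$. Each orbit of such patterns therefore contains one with loss above $\eta$. So the training error is at least
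$$\frac1T\binom Tjq^j(1-q)^{T-j}\ge\frac{e^{-T\,\mathrm{kl}(j/T\,\|\,q)}}{T(T+1)}.$$
The claim follows from continuity in $q$ and from $\mathrm{kl}(j/T\,\|\,\epsilon)=\mathrm{kl}(\eta\|\epsilon)+O_{\eta,\epsilon}(1/T)$. □

**Corollary 8.** *In total variation, let $k\ge2$, $0<\eta<1/2$, $0<\theta\le1/2$ and $0<\delta\le1/3$. The least number of rounds in which a booster can guarantee training error at most $\delta$, for all samples and all $(1-\theta)\eta$-base learners, is*
$$\frac{2\log(1/\delta)-\log\log(1/\delta)+O(1)}{-\log(1-\theta^2)},$$
*where the $O(1)$ term is bounded in absolute value by a universal constant.*

*Proof.* Put $y=-T\log(1-\theta^2)$, which lies between $\theta^2T$ and $\frac43\theta^2T$. By Theorems 4 and 7(i), the optimal error is within universal constant factors of $e^{-y/2}/\sqrt{1+y}$. The threshold therefore satisfies
$$y+\log(1+y)=2\log(1/\delta)+O(1).$$
Rounding $T$ changes $y$ by $O(1)$, and solving for $y$ gives the claim. □

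## Generalization bounds

Now let the $X_i$ be drawn independently from a distribution $D$, and let the base hypotheses belong to a fixed class $\mathcal H$. Lemma 3 holds at every instance, so we only need to control the scalar function $\Phi$. No concentration inequality for vectors is involved.

Let $\mathcal L=\{x\mapsto\|c(x)-p^x\|:c\in\mathcal H\}$. Write $\mathcal N_\infty(r,\mathcal L,m)$ for the maximum, over sequences of $m$ instances, of the least size of an $\ell_\infty$ cover of $\mathcal L$ at radius $r$ by its own members. We make the usual measurability assumptions.

**Theorem 9.** *Let $0<\gamma\le\eta/2$ and $\theta=\gamma/\eta$. Run `Relcond` with an $(\eta-\gamma)$-base learner, taking $\theta_t=\theta$ and omitting the early stop, for any $T>4\theta^{-2}\log n$. With probability at least $1-\delta$,*
$$\Pr_D\big[\|h(X)-p^X\|>\eta\big]\le\frac Cn\left(\frac{\eta^2}{\gamma^2}\log(2n)\log\mathcal N+\log\frac2\delta\right),$$
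*where $\mathcal N=\mathcal N_\infty(\gamma/32,\mathcal L,2n)$.*

**Remark:** For a finite class, $\mathcal N\le|\mathcal H|$, so the bound is independent of $k$ and of the norm. Theorem 4 of Gutfreund et al. (2014), applied to `Adacond` with slack of order $\gamma$, has leading term $\sqrt{k\log n\log|\mathcal H|/(\gamma^2n)}$. They remove $k$ under an additional smoothness assumption.

*Proof.* Write $a=a_\theta$. Comparing power series gives $\theta^2\le\theta a\le-\log(1-\theta^2)$. By (4),
$$\Pr_S[\Phi\ge-\theta aT/4]\le e^{\theta aT/4}(1-\theta^2)^{T/2}\le(1-\theta^2)^{T/4}<1/n.$$
Thus $F=\Phi/(aT)$ satisfies $F<-\theta/4$ on all of $S$. By Lemma 3, it suffices to bound $\Pr_D[F\ge0]$.

The function $F$ lies in the convex hull of $\mathcal G=\{\varphi\circ\lambda:\lambda\in\mathcal L\}$, where
$$\varphi(y)=f_\theta(\min\{y/\eta,3\}-1)/a.$$
The map $\varphi$ takes values in $[-1,2]$ and is $(2/\eta)$-Lipschitz. So on any $2n$ points, $\mathcal G$ has a cover of radius $\theta/16$ and size at most $\mathcal N$.

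Given a convex combination from $\mathcal G$, draw $m=\lceil C\theta^{-2}\log(2n)\rceil$ of its terms independently according to their coefficients. By Hoeffding's inequality and a union bound, with positive probability their average is within $\theta/16$ of the combination at all $2n$ points. Hence $\mathrm{conv}(\mathcal G)$ has a cover of radius $\theta/8$ and size at most $\mathcal N^m$ on these points.

For $\kappa\ge8/n$, let $E$ be the event that some $F\in\mathrm{conv}(\mathcal G)$ has $F<-\theta/4$ on $S$ and $\Pr_D[F\ge0]>\kappa$. Draw an independent sample $S'$ of size $n$. Given $E$, Chebyshev's inequality shows that, with probability at least $1/2$, this $F$ is nonnegative at $\kappa n/2$ or more points of $S'$. Its approximant in the cover is then at least $-\theta/8$ at these points, and below $-\theta/8$ throughout $S$.

Condition on the $n$ unordered pairs $\{X_i,X_i'\}$ and fix the cover. The order within each pair is uniformly random, so a fixed cover element has the property just described with probability at most $2^{-\kappa n/2}$. Therefore
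$$\Pr[E]\le2\,\mathcal N^m\,2^{-\kappa n/2}.$$
Taking $\kappa=C(m\log\mathcal N+\log(2/\delta))/n$ completes the proof. □
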